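# A Short Proof of the Conservative Inference Rule for Incomplete Categorical Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why can a prediction from incomplete data be computed by taking the worst completion? Zaffalon's conservative inference rule justifies this for finite categorical data coarsened by two independent, truthful processes. One coarsens at random, and the other is unknown except that it does not look at the class to be predicted. This paper proves the rule under the original assumptions, which include positive probability for every complete data set. The proof uses one identity and the fact that a linear form is non-negative on non-negative vectors exactly when its coefficients are non-negative. It needs no lemma, optimization theorem or limit. The same lines cover processes that act independently on each unit. They also work without positivity, if conditioning on null events is excluded.

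**Keywords.** Conservative inference rule, incomplete data, coarsening at random, lower expectation, imprecise probability.

## 1 Introduction

Imagine a table with $N+1$ rows, each holding a class and some attributes. Some entries are known only to lie in a set, and the class in the last row is hidden. One part of the table was coarsened at random. About the coarsening of the other part you know almost nothing. What can you say about the hidden class?

Zaffalon's answer [7, Theorem 4] is the *conservative inference rule* (CIR): condition on the first part as usual, complete the second part in every possible way, and keep the smallest expectation. The rule extends the conservative updating of de Cooman and Zaffalon [2]. Antonucci and Zaffalon [1] connected this kind of updating to credal networks, and Zaffalon and Miranda [8] derived CIR more generally in the theory of coherent lower previsions.

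The proof in [7] treats CIR as the minimization of a ratio, and solves that problem by fractional programming and a limit. This paper shows instead that the two sets of expectations being compared have the same lower bounds. That is a question about the signs of the coefficients of a linear form, and it can be answered by inspection. Testing a conditional expectation through the sign of an unconditional one is an old device, found in Walley's generalized Bayes rule [6, Section 6.4] and in Lavine's linearization [5]. The contribution here is to reduce the entire derivation to that test.

Section 2 states the model and proves the rule. Section 3 reuses the proof under weaker assumptions, and obtains the independent-units version that [7, Theorem 5] states without a written proof. Section 4 compares the argument with earlier ones.

## 2 The Rule in the General Setting

Sections 2.1–2.3 set out the model and the inference problem of [7], with the assumptions numbered as they are there. The whole proof is in Section 2.4.

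### 2.1 Variables and Observations

Let $M:=N+1$. Unit $i$ has a class $C_i\in\mathcal C$ and attributes $X_i$ and $\hat X_i$, all with finitely many values. These *ideal* variables are grouped as

$$D:=(C_1,\dots,C_N,X_1,\dots,X_M),\qquad D^+:=(D,C_M),\qquad \hat X^+:=(\hat X_1,\dots,\hat X_M).$$

The possible values of each vector may form a proper subset of the corresponding Cartesian product. The distribution of the ideal variables depends on a parameter $\theta$, whose prior belongs to a non-empty set $\mathcal P(\theta)$.

We see only set-valued *observations*: $O$ of $D$, $O_{C_M}$ of $C_M$, and $\hat O^+$ of $\hat X^+$. The pair $O^+:=(O,O_{C_M})$ is the observation of $D^+$. The data at hand are $o^+=(o,\mathcal C)$ and $\hat o^+$. Thus a possible value $(d,c)$ of $D^+$ belongs to $o^+$ exactly when $d\in o$. The elements of $o$ are called *completions*.

### 2.2 Assumptions

The following are assumed for every prior in $\mathcal P(\theta)$. The joint density factorizes as

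$$p(\theta,D^+,\hat X^+,O^+,\hat O^+)=p(\theta)\,p(D^+,\hat X^+|\theta)\,p(O^+|D^+)\,p(\hat O^+|\hat X^+).\tag{1}$$

The last two factors are the *incompleteness processes* (IPs). All possible ideal data, and the data at hand, have positive probability:

$$p(D^+,\hat X^+)>0,\tag{2}$$

$$p(o^+,\hat o^+)>0.\tag{3}$$

Both IPs are truthful:

$$p(o^+|d^+)=0\ \text{ if } d^+\notin o^+,\qquad p(\hat o^+|\hat x^+)=0\ \text{ if }\hat x^+\notin\hat o^+.\tag{4}$$

In particular, $o$ and $\hat o^+$ are non-empty. The second IP coarsens at random (CAR [4]), so that for some constant $\alpha>0$,

$$p(\hat o^+|\hat x^+)=\alpha\quad\text{for all }\hat x^+\in\hat o^+.\tag{5}$$

The first, called the *unknown IP*, never reveals the last class and does not depend on it:

$$p(O_{C_M}=\mathcal C)=1,\tag{6}$$

$$p(O^+|D^+)=p(O^+|D).\tag{7}$$

### 2.3 The Lower Expectation

For $d\in o$, let $q(d)$ be the value of $p(o^+|d,c)$, which by (7) is the same for all $c$. In view of (6), this is the number written $p(o|d)$ in [7]. As in that paper, ignorance about the unknown IP means that $q$ ranges over

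$$Q:=[0,1]^{o}\setminus\{0\},$$

where the zero vector is excluded by (3). Consider the events

$$B:=\{O^+=o^+,\ \hat O^+=\hat o^+\},\qquad A_d:=\{D=d,\ \hat X^+\in\hat o^+\}\quad(d\in o),$$

with indicators $I_B$ and $I_{A_d}$. On $B$, the density (1) involves the unknown IP only through $q$, and a subscript $q$ records this dependence. Expectations that concern only $\theta$ and the ideal data do not depend on $q$.

Given $g:\mathcal C\to\mathbb R$, write $g$ also for $g(C_M)$. The quantity to be computed is

$$\underline E(g|o^+,\hat o^+):=\inf_{p(\theta)\in\mathcal P(\theta)}\ \inf_{q\in Q}E_q(g|B).\tag{8}$$

### 2.4 Derivation

**Theorem 1 (Conservative inference rule; Zaffalon [7, Theorem 4]).** *Under (1)–(7), for every $g:\mathcal C\to\mathbb R$,*

$$\underline E(g|o^+,\hat o^+)=\inf_{p(\theta)\in\mathcal P(\theta)}\ \min_{d\in o}E(g\,|\,d,\ \hat x^+\in\hat o^+).$$

*Proof.* Fix a prior. By (1), the probability of $B$ given $\theta$ and the ideal data $(d,c,\hat x^+)$ is $p(o^+|d,c)\,p(\hat o^+|\hat x^+)$. By (4), (5) and (7), this equals $\alpha q(d)$ if $d\in o$ and $\hat x^+\in\hat o^+$, and zero otherwise. So for every bounded measurable function $f$ of $\theta$ and the ideal data,

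$$E_q(fI_B)=\alpha\sum_{d\in o}q(d)\,E(fI_{A_d}).\tag{9}$$

Each $p(A_d)$ is positive by (2), and taking $f=1$ shows that each $p_q(B)$ is positive too. For any real $\mu$, taking $f=g-\mu$ gives

$$\begin{aligned}
E_q(g|B)\ge\mu\ \text{ for all }q\in Q
&\iff \sum_{d\in o}q(d)\,E[(g-\mu)I_{A_d}]\ge0\ \text{ for all }q\in Q\\
&\iff E[(g-\mu)I_{A_d}]\ge0\ \text{ for all }d\in o\\
&\iff E(g|A_d)\ge\mu\ \text{ for all }d\in o.
\end{aligned}$$

The first and last steps rescale by positive numbers. The middle step holds because $Q$ contains the unit vectors ($\Rightarrow$) and has only non-negative vectors ($\Leftarrow$).

Hence $\{E_q(g|B):q\in Q\}$ and the finite set $\{E(g|A_d):d\in o\}$ have the same lower bounds, and therefore the same infimum. Now take the infimum over priors. ∎

In [7], the posterior in (8) is also written $E(g|o,\hat x^+\in\hat o^+)$. The two expressions agree, because (9) holds for the event $\{O=o,\ \hat X^+\in\hat o^+\}$ as well, with $1$ in place of $\alpha$.

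## 3 Weaker Assumptions and the IID+ID Setting

The proof uses only two properties of $Q$, and it uses positivity only to make the conditional expectations meaningful. It therefore gives more.

**Theorem 2.** *Assume (1) and (4)–(7). Let $R\subseteq Q$ contain the unit vectors, and let $g$ be a bounded measurable function of $(\theta,D^+,\hat X^+)$. For every prior under which some $A_d$ has positive probability,*

$$\inf_{q\in R:\ p_q(B)>0}E_q(g|B)=\min_{d\in o:\ p(A_d)>0}E(g|A_d).$$

*Under any other prior, $p_q(B)=0$ for all $q\in R$.*

*Proof.* Identity (9) used neither (2) nor (3). With $f=1$ it gives the last claim. With $f=g-\mu$ it shows, as before, that $E_q[(g-\mu)I_B]\ge0$ for all $q\in R$ if and only if $E[(g-\mu)I_{A_d}]\ge0$ for all $d\in o$. Those inequalities whose event is null read $0\ge0$. Each of the others says that the corresponding conditional expectation is at least $\mu$. So the two sets in the statement have the same lower bounds. ∎

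Now take the IID+ID setting of [7, Section 3]. The ideal units are independent and identically distributed (IID) given $\theta$. Each IP is independently distributed (ID), meaning that it is a product of truthful processes, one per unit. The factors of the second IP are CAR, with constants $\alpha_i>0$. The last factor of the unknown IP hides $C_M$ and depends only on $X_M$.

Here $o=o_1\times\dots\times o_M$, where $o_i$ is the observation of $(C_i,X_i)$ for $i\le N$ and $o_M$ is that of $X_M$. In (8), the set $Q$ is replaced by the set $Q_{\rm ID}$ of products

$$q(d)=q_1(c_1,x_1)\cdots q_N(c_N,x_N)\,q_M(x_M),$$

in which each $q_i$ ranges separately over $[0,1]^{o_i}\setminus\{0\}$.

Positivity is required in [7, Section 3] only for one unit at a time. That does not imply (2): a prior supported on the vertices of the simplex of chances makes all the units equal. The next statement therefore allows for null events.

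**Corollary 3 (IID+ID rule; Zaffalon [7, Theorem 5]).** *In the IID+ID setting, suppose that $B$ has positive probability for some prior and some $q\in Q_{\rm ID}$. Then the formula of Theorem 1 holds, with each side restricted to the choices that give its conditioning event positive probability. Under (2), this restriction removes nothing.*

*Proof.* Assumptions (1) and (4)–(7) hold, with $\alpha=\prod_i\alpha_i$. The unit vector at a completion is the product of the unit vectors at its components, so it belongs to $Q_{\rm ID}$. Apply Theorem 2 with $R=Q_{\rm ID}$, and take the infimum over the priors that remain. ∎

## 4 A Note on Earlier Proofs

The closest argument is the original one [7, Sections 2.4–2.5]. It has six stages:

1. A lemma restates the assumptions.
2. A second lemma writes the posterior as a ratio of linear forms in $q$.
3. The set $Q$ is replaced by compact subsets on which $\sum_d q(d)\ge\varepsilon$.
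4. A fractional programming theorem of Dinkelbach's type [3] turns the minimum into the root of an auxiliary function.
5. A minimizing completion is chosen and shown to give that root.
6. The parameter $\varepsilon$ is sent to zero.

The marginalization behind (9), the linear form in $g-\mu$ and the unit vectors all occur in that proof, and credit for them belongs there. The difference is that [7] minimizes the linear form, whereas Section 2.4 only asks for its sign. Minimizing is what calls for the compact subsets: since $Q$ has points arbitrarily near zero, the infimum of the form over $Q$ vanishes for every $\mu$ below the answer, and the root is not unique. The sign is unaffected by the scale of $q$. Stages 3–6 thus give way to the middle equivalence in the proof of Theorem 1, while (9) replaces the two lemmas.

The later derivation by Zaffalon and Miranda [8, Sections 6–7] builds on notions of updating and independence for coherent lower previsions, none of which is needed here. Their framework is broader, and they also prove that the rule is coherent, which this paper does not address. As I recall it, their computation passes to extreme points and then bounds a ratio of sums by the least of the termwise ratios. I have not checked that computation line by line.

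That classical *mediant inequality* also offers an elementary route to Theorem 1. One computes the numerator and denominator of the posterior from (9), discards the terms of weight zero, and rewrites the quotient as a weighted average to get a lower bound. One then chooses a minimizing completion and evaluates the quotient again to get the reverse bound. The saving over this route is smaller than the saving over [7]. The present proof manipulates no quotient of sums, normalizes no weights and chooses no minimizer, and it obtains both bounds from a single equivalence.

## 5 Conclusions

Under the assumptions of [7], the unnormalized posterior is linear in the likelihood vector of the unknown IP. CIR follows because these vectors are non-negative and include the unit vectors. Convexity and compactness play no part, which is why the ID case needs no separate argument.

This also shows where the proof stops applying. An IP that is required to be identically distributed, or to report $o$ with certainty for some completions, may be unable to single out each completion. For such a model (9) still makes the worst completion a lower bound, but the argument no longer shows that the bound is sharp.
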